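\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}

\title{A short analysis of the Joly--Mallein method for group testing with loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In group testing, a few defective items are located in a large population by testing pools of items. Joly and Mallein studied the variant in which a test reports the largest load present in the pool, and proposed a one-stage algorithm on a grid. They bounded its error rates, and showed that about $p\log(1/\epsilon)/(\log 2)^2$ tests per item suffice to find all but a fraction $\epsilon$ of the defective items when the prevalence $p$ is small.

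We give a shorter proof. The verdict on an item depends only on its own load and on the two smallest of $L$ independent variables. False negatives are then controlled by a binomial tail, and false positives by the probability of a tie. The efficiency estimate follows by making half of the pools negative, with no Poisson approximation and no optimization. We also correct three formulas of the original article and check that the constant $(\log 2)^{-2}$ is sharp.
\end{abstract}

\section{Introduction}

When defective items are rare, one test applied to a pool can clear many items at once. This idea is due to Dorfman \cite{Dor43}, and the theory that grew from it is surveyed in \cite{AJS19}. A procedure is called non-adaptive if all of its pools are fixed before any result is known. Its \emph{efficiency} is the number of tests it spends per item, which one wishes to make small.

\paragraph{Group testing with loads.}
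In the model of Joly and Mallein \cite{JM22}, each item is defective with probability $p$. A defective item carries a positive load, which takes one of $K\leq\infty$ values, and a test returns the largest load in the pool. Their algorithm puts each item in $L$ pools of size $n$, and reports the item as defective when the smallest of its $L$ results is positive and occurs at least twice.

Their main result has two parts. The first consists of explicit error bounds \cite[Proposition~3.1]{JM22}, with a limiting form \cite[Proposition~4.1]{JM22}: an item of load $x$ is missed with probability at most
\[
  L\left(1-(1-p(1-x))^{n-1}\right)^{L-1},
\]
and the false positive rate is $O(1/K)$. The second \cite[Section~6]{JM22} concerns the best efficiency $E^*_\epsilon(p)$ that the algorithm can reach while missing at most a fraction $\epsilon$ of the defective items. For $K=\infty$, it reads
\begin{equation}
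  \label{eq:goal}
  E^*_\epsilon(p)\leq(1+o(1))\,\frac{p\log(1/\epsilon)}{(\log 2)^2}\qquad\text{as $p\to0$, then $\epsilon\to0$.}
\end{equation}
We prove the two parts as Theorems~\ref{thm:errors} and~\ref{thm:efficiency}. Three formulas in the two propositions just cited are false as printed. We prove corrected versions, and show in Section~\ref{sec:comparison} why corrections are needed. The estimate \eqref{eq:goal} is not affected.\footnote{All numbering and comments refer to the arXiv version of \cite{JM22}. We have not checked them against the journal version.}

\paragraph{What is simplified.}
The original argument is elementary, but it takes several separate computations. False negatives are decomposed according to the pool with the lowest result and to the value of that result. This is done once for finite $n$, then again for a Poisson process, where it leads to a sum and an integral. False positives are estimated level by level and summed over the $K$ levels. Finally, \eqref{eq:goal} is obtained by exchanging a limit with a minimum and solving the limiting problem in two parameters.

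None of these steps is needed. We describe both kinds of error by one deterministic statement, \eqref{eq:events} below, and compute two probabilities without looking at the value of the lowest result. The limiting formulas follow by substitution, and \eqref{eq:goal} follows from one explicit choice of $n$ and $L$.

\paragraph{Related work.}
Our starting point is \cite[Remark~2.4]{JM22}, which links false negatives to items that carry the top load in at most one of their pools. There it motivates a two-stage variant; here it drives the computation. The pools go back to Kautz and Singleton \cite{KS64} and Thierry-Mieg \cite{TM06}. For binary tests, the independence of the pools through an item was used by T\"aufer \cite{Tau20}, and Schumacher and T\"aufer \cite[Theorem~5]{ST20} derived from it binomial formulas for the error rates. Our treatment of false negatives is the analogue of theirs for loads.

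The rule that half of the tests should be negative is classical, as is the resulting constant $(\log2)^{-2}$; see \cite{MT11,JAS19} for random pools, \cite{TS26} for Kautz--Singleton pools and \cite{BM04} for Bloom filters. Tests that return an extreme value have also been studied under the name of tropical group testing \cite{WGV22,KW23,PJA23}. In that literature, the requirement of two unobstructed pools per item appears as double disjunctness. We know of no proof of the above results other than the one in \cite{JM22}.

\paragraph{Organization of the paper.}
Section~\ref{sec:algo} recalls the algorithm and Section~\ref{sec:errors} computes its error rates. Section~\ref{sec:fixed} specializes them to fixed $L$, and Section~\ref{sec:optimal} proves \eqref{eq:goal} and its sharpness. Section~\ref{sec:comparison} compares our statements with the printed ones.

\section{The grid and its decoding rule}
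\label{sec:algo}

\paragraph{The loads.}
Fix $p\in(0,1)$ and $K\in\N\cup\{\infty\}$, with the convention $1/\infty=0$. Let $\Lambda=\{1/K,2/K,\dots,1\}$ if $K<\infty$, and $\Lambda=(0,1]$ otherwise. The items are the points of $(\Z/n\Z)^2$ and have independent loads. With probability $p$ an item is defective and its load is uniform on $\Lambda$; otherwise its load is $0$. Thus a load equals a given $y\in\Lambda$ with probability $p/K$, and exceeds a given $x\in\Lambda\cup\{0\}$ with probability $p(1-x)$.

\paragraph{The pools.}
For each $b\in\Z/n\Z$, we test the line $\{(i,j):i=b\}$ and the diagonals $\{(i,j):j=ai+b\}$ of slopes $a=0,\dots,L-2$. This gives $nL$ pools of size $n$, with $L$ pools through each item, so the efficiency is $L/n$. As in \cite{JM22}, we always assume that $(n,L)$ is \emph{admissible}, meaning that $n,L\geq2$ and that all prime factors of $n$ exceed $L-2$. The reason is the following standard fact.

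\begin{lemma}
\label{lem:grid}
Two distinct items have at most one pool in common.
\end{lemma}

\begin{proof}
Let $(s,t)$ be the difference of the items. They share a line if and only if $s=0$, and a diagonal of slope $a$ if and only if $t=as$. The difference of two distinct slopes is invertible modulo $n$, so any two of these equations force $s=t=0$.
\end{proof}

\paragraph{The verdict and its errors.}
An item is declared positive if the two smallest results among its $L$ pools are equal and non-zero. Otherwise it is declared negative.

Fix an item $u$. For $x\in\Lambda$, let $FN(x)$ be the probability that $u$ is declared negative when its load is $x$. Let $FP(x)$ be the probability that $u$ is declared positive with smallest result $x$ when its load is $0$. The rates $FNR$ and $FPR$ are the unconditional probabilities that $u$ is a false negative and a false positive, respectively. In particular, $FNR/p$ is the average of $FN$ over $\Lambda$.

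\section{Computation of the two error rates}
\label{sec:errors}

Set $g(x)=(1-p(1-x))^{n-1}$, and let
\[
  h_L(t)=(1-t)^L+Lt(1-t)^{L-1}=(1+(L-1)t)(1-t)^{L-1}
\]
be the probability of at most one success in $L$ independent trials with success probability $t$. On $[0,1]$, the function $g$ is increasing and $h_L$ is decreasing.

\begin{theorem}
\label{thm:errors}
For every $x\in\Lambda$,
\begin{equation}
  \label{eq:FN}
  FN(x)\leq h_L(g(x))\leq L(1-g(x))^{L-1},
\end{equation}
and the first inequality is an equality if $K=\infty$. Moreover,
\begin{equation}
  \label{eq:FPR}
  FPR\leq(1-p)\,\frac{Lnp}{2K}\,(1-g(0))^{L-1},
\end{equation}
so $FPR\to0$ as $K\to\infty$. Finally, if $K<\infty$ and $\nu=\frac{(n-1)p}{1-p(1-x)}$, which is at most $np$ when $np(1-x)\leq1$, then
\begin{equation}
  \label{eq:FP}
  FP(x)\leq\binom L2\left(\frac{\nu}{K}\right)^2g(x)^2\,\bigl(1-g(x-1/K)\bigr)^{L-2}.
\end{equation}
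\end{theorem}

\begin{proof}
Let $X$ be the load of $u$, and let $W_i$ be the largest load among the \emph{other} $n-1$ items of its $i$th pool. By Lemma~\ref{lem:grid}, the variables $X,W_1,\dots,W_L$ are independent. Also, $\P(W_i\leq x)=g(x)$ for $x\in\Lambda\cup\{0\}$.

Write $A\leq B$ for the two smallest of $W_1,\dots,W_L$, counted with multiplicity. The two smallest results of $u$ are $\max(X,A)$ and $\max(X,B)$, hence
\begin{equation}
  \label{eq:events}
  \begin{aligned}
    u\text{ is a false negative}&\iff 0<X<B\ \text{ and }\ A<B,\\
    u\text{ is a false positive}&\iff 0=X<A=B.
  \end{aligned}
\end{equation}
The event $B>x$ says that at most one $W_i$ is $\leq x$, so
\begin{equation}
  \label{eq:tail}
  \P(B>x)=h_L(g(x)).
\end{equation}
This proves \eqref{eq:FN}, since $1+(L-1)g(x)\leq L$.

If $0<A=B$, at least two indices $i$ satisfy $W_i=\min_{j\neq i}W_j>0$. For a given $i$, this minimum is independent of $W_i$ and is positive with probability $(1-g(0))^{L-1}$. Furthermore, $\P(W_i=y)\leq np/K$ for every $y>0$, because one of $n-1$ items must have load $y$. Markov's inequality applied to the number of such indices gives
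\[
  \P(0<A=B)\leq\frac L2\cdot\frac{np}{K}\,(1-g(0))^{L-1},
\]
which proves \eqref{eq:FPR}. For $K=\infty$ this probability is $0$, so the condition $A<B$ can be dropped from \eqref{eq:events}, and $FN(x)=\P(B>x)$.

The bound \eqref{eq:FP}, which we do not use later, comes from the same union bound as in \cite{JM22}. If $A=B=x$, then two of the $W_i$ equal $x$ and the others exceed $x-1/K$. For $W_i=x$ to hold, one item must have load $x$ and $n-2$ items must have load at most $x$. Hence $\P(W_i=x)\leq(n-1)\frac pK(1-p(1-x))^{n-2}=\nu g(x)/K$, and \eqref{eq:FP} follows.
\end{proof}

\section{Asymptotics and choice of \texorpdfstring{$n$}{n} at \texorpdfstring{$L$}{L} fixed}
\label{sec:fixed}

The regimes $np\to0$ and $np\to\lambda>0$ require no further computation.

\begin{proposition}
\label{prop:fixed}
For all values of the parameters,
\begin{equation}
  \label{eq:small}
  FNR\leq pL(np)^{L-1}\qquad\text{and}\qquad FPR\leq(1-p)\frac{L}{2K}(np)^L.
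\end{equation}
If $L$ and $K$ are fixed, $n\to\infty$ and $np\to\lambda>0$, then
\begin{equation}
  \label{eq:limit}
  \limsup\frac{FNR}{p}\leq h_L(e^{-\lambda})\leq L(1-e^{-\lambda})^{L-1}
  \qquad\text{and}\qquad
  \limsup FPR\leq\frac{L\lambda}{2K}(1-e^{-\lambda})^{L-1}.
\end{equation}
If in addition $K=\infty$, then
\begin{equation}
  \label{eq:exact}
  \sup_{x\in\Lambda}FN(x)\to h_L(e^{-\lambda})
  \qquad\text{and}\qquad
  \frac{FNR}{p}\to\Phi(\lambda,L):=\int_0^1h_L\bigl(e^{-\lambda(1-x)}\bigr)\,\dd x.
\end{equation}
\end{proposition}

\begin{proof}
In Theorem~\ref{thm:errors}, use $g(x)\geq g(0)\geq1-np$ and $g(x)\to e^{-\lambda(1-x)}$. When $K=\infty$, the supremum in \eqref{eq:exact} equals $h_L(g(0))$, and the average converges by dominated convergence.
\end{proof}

\paragraph{Meeting given tolerances.}
By \eqref{eq:small}, we have $FNR\leq\epsilon p$ and $FPR\leq\eta(1-p)$ for every admissible pair such that
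\[
  np\leq\min\left\{(\epsilon/L)^{1/(L-1)},\ (2K\eta/L)^{1/L}\right\}.
\]
This contains the choice \cite[(5.1)]{JM22}, which has $2K\eta/L^2$ in the second term. Since \eqref{eq:small} is not asymptotic, $\epsilon$ and $\eta$ may depend on $n$ and $p$.

\section{Optimal choice of \texorpdfstring{$n$ and $L$}{n and L}}
\label{sec:optimal}

For $\epsilon\in(0,1)$, define
\[
  E^*_\epsilon(p)=\inf\left\{L/n:\ (n,L)\text{ admissible},\ FNR\leq\epsilon p\right\}.
\]
Let $L_\epsilon$ be the least integer $L\geq2$ with $L2^{1-L}\leq\epsilon$. Then $L_\epsilon\sim\log(1/\epsilon)/\log2$ as $\epsilon\to0$, so the next theorem gives \eqref{eq:goal}.

\begin{theorem}
\label{thm:efficiency}
For every $K$ and every $\epsilon\in(0,1)$,
\[
  \limsup_{p\to0}\frac{E^*_\epsilon(p)}{p}\leq\frac{L_\epsilon}{\log2}.
\]
This bound is achieved by pairs $(n,L)$ for which $FN(x)\leq\epsilon$ for all $x\in\Lambda$ and $FPR\leq\epsilon/K$.
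\end{theorem}

\begin{proof}
Take $L=L_\epsilon$, and let $n$ be the largest integer such that $n\equiv1\pmod{L!}$ and $(1-p)^{n-1}\geq1/2$. As $p\to0$ we have $np\to\log2$, so $L/n\sim pL_\epsilon/\log2$. For small $p$, the pair is admissible and $np\leq1$. Since $g\geq1/2$, the bounds \eqref{eq:FN} and \eqref{eq:FPR} give $FN(x)\leq L2^{1-L}\leq\epsilon$ and $FPR\leq\epsilon/K$.
\end{proof}

This completes the proof of the main result. The minimization in \cite[Section~6]{JM22} also indicates that no other choice of $n$ and $L$ has a better constant. This too can be checked without passing to the Poisson limit.

\begin{proposition}
\label{prop:sharp}
If $K=\infty$, then $\displaystyle\liminf_{p\to0}\frac{E^*_\epsilon(p)}{p}\geq(1-o(1))\frac{\log(1/\epsilon)}{(\log2)^2}$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
We use the inequality $\log t\,\log(1-t)\leq(\log2)^2$ on $(0,1)$, familiar from Bloom filters \cite{BM04}. To verify it, note that the left side has derivative $\psi(1-t)-\psi(t)$, where $\psi(t)=-\log(1-t)/t=\sum_{k\geq0}t^k/(k+1)$ is increasing. Its maximum is therefore at $t=1/2$.

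Suppose that $FNR\leq\epsilon p$. Pairs with $L>n$ have efficiency above $1$ and play no role as $p\to0$, so assume $L\leq n$. Fix $x\in(0,1)$. As $FN=h_L\circ g$ is decreasing, we have $\epsilon\geq x\,FN(x)\geq x(1-g(x))^{L-1}$. Therefore
\[
  \log\frac x\epsilon\leq(L-1)\,|\log(1-g(x))|
  \leq\frac{(L-1)(\log2)^2}{|\log g(x)|}
  \leq\frac{(L-1)(\log2)^2}{(n-1)p(1-x)}
  \leq\frac Ln\cdot\frac{(\log2)^2}{p(1-x)}.
\]
It remains to take $x=1/\log(1/\epsilon)$.
\end{proof}

The next two remarks recover the other conclusions of \cite[Section~6]{JM22}. In both, $K=\infty$.

\begin{remark}
The ratio $E^*_\epsilon(p)/p$ converges as $p\to0$, and its limit is $c=\inf\{L/\lambda:L\geq2,\ \lambda>0,\ \Phi(\lambda,L)\leq\epsilon\}$. Indeed, $(1-p)^{1-x}\leq1-p(1-x)\leq e^{-p(1-x)}$ gives
\[
  \Phi\bigl((n-1)p,L\bigr)\leq FNR/p\leq\Phi\bigl((n-1)|\log(1-p)|,L\bigr).
\]
By the left inequality, $FNR\leq\epsilon p$ implies $L/n\geq cp(1-1/n)\geq cp(1-L/n)$, so $E^*_\epsilon(p)\geq cp/(1+cp)$. Conversely, if $\Phi(\lambda,L)\leq\epsilon$, take the largest $n\equiv1\pmod{L!}$ with $(n-1)|\log(1-p)|\leq\lambda$. The right inequality then yields $\limsup E^*_\epsilon(p)/p\leq L/\lambda$.
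\end{remark}

\begin{remark}
One may also let $\epsilon=p^{1+\alpha}$, with $\alpha\geq0$ fixed. In the proof of Theorem~\ref{thm:efficiency}, take for $n$ the largest prime with $(1-p)^{n-1}\geq1/2$. By the prime number theorem, the largest prime below $y$ is equivalent to $y$ as $y\to\infty$, so again $np\to\log2$. The pair is admissible for small $p$ because $L_\epsilon=O(\log(1/p))$, and its efficiency is equivalent to $(1+\alpha)p\log(1/p)/(\log2)^2$.

If $\alpha>0$, the probability of any error on the whole grid is at most $n^2p\epsilon=O(p^\alpha)$. If $\alpha=0$, retest individually every item declared negative whose results are all positive. This removes all errors. A retested item has $B>0$, so by \eqref{eq:tail} the second stage costs on average at most $\epsilon=p$ tests per item.
\end{remark}

\section{Comparison with the original statements and an open question}
\label{sec:comparison}

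The false negative bounds in \eqref{eq:FN}, \eqref{eq:small} and \eqref{eq:limit} contain those of \cite{JM22}, and the false positive bound in \eqref{eq:small} gains a factor $L-1$. The three formulas that had to be changed are the following.

\paragraph{False positives at a given level.}
Inequality (3.2) of \cite{JM22} is \eqref{eq:FP} with $g(x)$ in place of $g(x-1/K)$ and $np$ in place of $\nu$. For $x=1$ and $L\geq3$ its right side vanishes, whereas $FP(1)=\P(W_1=1)^L>0$. The last factor must therefore be changed. The factor $np$ can be kept when $np(1-x)\leq1$, but not in general. Indeed, for $L=2$ and fixed rational $x$,
\[
  K^2FP(x)=K^2\bigl(g(x)-g(x-1/K)\bigr)^2\to g'(x)^2=\nu^2g(x)^2
\]
as $K\to\infty$ with $Kx$ an integer, and $\nu>np$ when $np(1-x)>1$.

\paragraph{The limiting false negative rate.}
For $K=\infty$, \cite[Proposition~4.1]{JM22} gives $h_L(e^{-\lambda})$ as the limit of $FNR/p$. By \eqref{eq:exact}, this is the limit of the worst case over all loads. The average $\Phi(\lambda,L)$ is strictly smaller, so the printed value remains a valid upper bound.

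\paragraph{The limiting false positive rate.}
The same proposition bounds the limit of $FPR$ by $\frac{L(L-1)}{2K}(1-e^{-\lambda})^{L-2}$. This follows from \eqref{eq:limit} whenever $\lambda(1-e^{-\lambda})\leq L-1$, and in particular for every $L$ at the optimal value $\lambda=\log2$. Some restriction on $\lambda$ is necessary. The limit of $FPR$ is at least $\lim FP(1)=(1-e^{-\lambda/K})^L$, which tends to $1$ as $\lambda\to\infty$, while the printed bound is at most $1/2$ if $K\geq L(L-1)$.

\paragraph{Other decoding rules.}
Proposition~\ref{prop:sharp} concerns only the rule of \cite{JM22}, which judges an item from its own $L$ results. Rules that compare the items of a pool with one another, such as the tropical DD algorithm of \cite{PJA23}, use more information. We do not know the best efficiency that an arbitrary rule can reach on the same grid.

\begin{thebibliography}{WGV22}

\bibitem[AJS19]{AJS19}
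M.~Aldridge, O.~Johnson and J.~Scarlett.
Group testing: an information theory perspective.
\emph{Found. Trends Commun. Inf. Theory}, 15(3--4):196--392, 2019.

\bibitem[BM04]{BM04}
A.~Broder and M.~Mitzenmacher.
Network applications of Bloom filters: a survey.
\emph{Internet Math.}, 1(4):485--509, 2004.

\bibitem[Dor43]{Dor43}
R.~Dorfman.
The detection of defective members of large populations.
\emph{Ann. Math. Statist.}, 14(4):436--440, 1943.

\bibitem[JAS19]{JAS19}
O.~Johnson, M.~Aldridge and J.~Scarlett.
Performance of group testing algorithms with near-constant tests per item.
\emph{IEEE Trans. Inform. Theory}, 65(2):707--723, 2019.

\bibitem[JM22]{JM22}
E.~Joly and B.~Mallein.
A tractable non-adaptative group testing method for non-binary measurements.
\emph{ESAIM Probab. Stat.}, 26:283--303, 2022. arXiv:2012.09096.

\bibitem[KS64]{KS64}
W.~Kautz and R.~Singleton.
Nonrandom binary superimposed codes.
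\emph{IEEE Trans. Inform. Theory}, 10(4):363--377, 1964.

\bibitem[KW23]{KW23}
N.~Kwan and L.~Wang.
Constructions for nonadaptive tropical group testing.
arXiv:2305.05112, 2023.

\bibitem[MT11]{MT11}
M.~M\'ezard and C.~Toninelli.
Group testing with random pools: optimal two-stage algorithms.
\emph{IEEE Trans. Inform. Theory}, 57(3):1736--1745, 2011.

\bibitem[PJA23]{PJA23}
V.~Paligadu, O.~Johnson and M.~Aldridge.
Small error algorithms for tropical group testing.
arXiv:2309.07264, 2023.

\bibitem[ST20]{ST20}
C.~Schumacher and M.~T\"aufer.
The statistics of noisy one-stage group testing in outbreaks.
arXiv:2012.02101, 2020.

\bibitem[T\"au20]{Tau20}
M.~T\"aufer.
Rapid, large-scale, and effective detection of COVID-19 via non-adaptive testing.
\emph{J. Theor. Biol.}, 506:110450, 2020.

\bibitem[TM06]{TM06}
N.~Thierry-Mieg.
A new pooling strategy for high-throughput screening: the Shifted Transversal Design.
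\emph{BMC Bioinformatics}, 7:28, 2006.

\bibitem[TS26]{TS26}
T.-K.~Tran and J.~Scarlett.
Improved constants in the Kautz--Singleton construction for probabilistic group testing.
arXiv:2611.25468, 2026.

\bibitem[WGV22]{WGV22}
H.-P.~Wang, R.~Gabrys and A.~Vardy.
Tropical group testing.
arXiv:2201.05440, 2022.

\end{thebibliography}

\end{document}
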